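# Combinatorial semi-bandits with unknown covariance reduce to the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret attainable in a stochastic combinatorial semi-bandit depends on the dependence between the arms. We prove that the best understood case, Gaussian rewards with known covariance, is essentially the hardest one. Any policy designed for that case can be run on bounded rewards whose covariance is unknown and whose law may change adaptively, provided the first two moments stay fixed. The price is an arbitrarily small inflation of the covariance and an additive regret term that does not depend on the gaps. For $d$ arms, a fixed action size and a fixed inflation, this term is $O(d^2\log T)$, and we show that this order is optimal. Two consequences follow. One algorithm attains the known-covariance minimax regret, with the exact constant, for every action set and every non-singular covariance. Another attains, as the gaps shrink, the optimal coefficient of $\log T$, which is given by weighted least squares and benefits from correlations of either sign.

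## 1 Introduction and setting

In a combinatorial semi-bandit, a learner repeatedly selects a set of arms, earns the sum of their rewards and sees each of these rewards. Since several arms are observed together, their joint law matters. Degenne and Perchet [7] asked how the covariance governs the regret, and whether one algorithm can be optimal for all dependence structures. Their algorithm OLS-UCB is given a bound on a subgaussian covariance matrix. They left open how to dispense with this bound and how to exploit weighted least squares.

Later algorithms estimate the covariance [18, 22]. Their guarantees involve only its positive entries, and match lower bounds up to logarithmic factors on particular action sets. We take another route. We show that a learner who knows nothing about the dependence can reproduce the performance of *any* learner who faces Gaussian rewards and knows their covariance.

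Formally, there are $d$ arms and a set $\mathcal A\subset\{0,1\}^d$ of at least two actions. Each action contains $m$ arms, and each arm $i$ belongs to some action $E_i$. The horizon $T$ is known. At stage $t$ the learner chooses $A_t\in\mathcal A$ and observes the coordinates in $A_t$ of $X_t=\mu+\eta_t$, where $\mu\in[0,1]^d$. Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $A_t$. We assume

$$\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\eta_t\eta_t^\top\mid\mathcal F_{t-1}]=\Sigma ,$$

with $\mu$ and $\Sigma$ unknown. This includes i.i.d. rewards. The rewards are *bounded* if $X_t\in[0,1]^d$, and *subgaussian* if each coordinate of $\eta_t$ is conditionally 1-subgaussian.

Let $A^*$ be an optimal action, let $\Delta_A=\langle A^*-A,\mu\rangle\in[0,m]$ and let $\Delta=\min_{A\ne A^*}\Delta_A$. The expected regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{A_t}$.

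We write $x_A$ and $M_A$ for the restrictions of a vector and a matrix to the arms of $A$, and $|x|$ for the Euclidean norm. The letter $C$ denotes sufficiently large universal constants. For $\Gamma\succ0$, the information matrix $J_A$ of an action is $(\Gamma_A)^{-1}$, padded with zeros to size $d\times d$. For weights $\alpha\in[0,\infty)^{\mathcal A}$, put $J(\alpha)=\sum_A\alpha_AJ_A$.

A *Gaussian family* is any collection of policies $(\pi_\Gamma)_{\Gamma\succ0}$. Let $G_T(\pi,\mu,\Gamma)$ be the expected regret of $\pi$ on i.i.d. $\mathcal N(\mu,\Gamma)$ rewards. For $\lambda\in(0,1]$, set

$$\Sigma^\lambda=(1+\lambda)\Sigma+\lambda I,\qquad \mathcal U_\lambda(\Sigma)=\{\Gamma\succ0:\ \Sigma_A\preceq\Gamma_A\preceq\Sigma^\lambda_A\ \text{ for all }A\in\mathcal A\}.$$

Given a Gaussian family, we look for one algorithm that satisfies, for all rewards,

$$R_T\le\sup_{\Gamma\in\mathcal U_\lambda(\Sigma)}G_T(\pi_\Gamma,\mu,\Gamma)+P_T ,\tag{1}$$

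where the price $P_T$ depends on neither $\mu$ nor $\Sigma$.

## 2 Lower bounds

We first show that the Gaussian problem is the right benchmark. For subgaussian rewards this is clear, since they include Gaussian rewards. For bounded rewards it needs a proof.

When $\Delta>0$, the Graves–Lai constant [9] of the Gaussian problem is

$$c(\mu,\Gamma)=\inf\Big\{\sum_A\alpha_A\Delta_A:\ 2\langle B,h\rangle^2\le\Delta_B^2\,h^\top J(\alpha)h\ \text{ for all }B\in\mathcal A\text{ and all }h\text{ with }h_{A^*}=0\Big\}.$$

It is the least cost of an allocation under which weighted least squares rules out every suboptimal action. It is multiplied by $1/s$ when all gaps are multiplied by $s$. Appendix A shows that

$$c(\mu,\Gamma)\le2\sum_{i\notin A^*}\ \max_{B\ni i}\ \frac1{\Delta_B}\sum_{j\in B}\max(\Gamma^{(ij)},0).\tag{2}$$

Call an algorithm *consistent* if $R_T=o(T^a)$ for all $a>0$ and all i.i.d. bounded rewards.

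**Theorem 1.** *Let the rewards be i.i.d. and bounded, with $\Sigma\succeq\sigma^2I$ and $0<\Delta\le1$. Suppose that $\mathbb E[X\mid X_A]$ is affine in $X_A$ for every action $A$. Then every consistent algorithm satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c(\mu,\Sigma)-9d^2m^2\sigma^{-4}\Delta^{-2/3}.$$

The hypothesis holds for independent arms. It also holds for uniform laws on ellipsoids, which realize every non-singular correlation matrix. The action set is arbitrary.

The second bound concerns the price in (1).

**Theorem 2.** *Let $m=2$, $d\ge6$ and $\lambda\le1/24$. There are an action set and a Gaussian family such that any algorithm satisfying (1) for all i.i.d. bounded rewards has*

$$\liminf_{T\to\infty}\frac{P_T}{\log T}\ge\frac1{2304\,\lambda^2}\binom{d-4}2 .$$

Both proofs are in Appendix B.1.

## 3 WLS-SIM algorithm and analysis

### 3.1 Weighted least squares and the WLS-SIM algorithm

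Under a fixed design, Gaussian observations are summarized by the weighted least squares statistics $Q=\sum_sJ_{A_s}$ and $Z=\sum_sJ_{A_s}X_s$, and $Z\sim\mathcal N(Q\mu,Q)$. Our algorithm keeps such a pair as a reserve of information. It adds to the reserve by playing actions in batches. It draws on the reserve to answer the requests of a simulated copy of $\pi_\Gamma$.

The average of a batch is not Gaussian enough for this purpose. An arbitrary policy can suffer linear regret when its simulation fails, so we need errors polynomially small in $T$ from batches of logarithmic length. The next lemma, proved in Section 3.6, provides them.

**Lemma 1.** *Let $\varepsilon,\delta\in(0,1/2]$, $L\ge1$ and $n\ge CL^2m^3\varepsilon^{-4}\log\frac1{\varepsilon\delta}$. There is a randomized map $\mathcal G:(\mathbb R^m)^n\to\mathbb R^m$, computable in time polynomial in $n$, with the following property. Suppose that, given its predecessors, each of $Y_1,\dots,Y_n$ has mean $u$, has covariance at most $(1-\varepsilon)I$, and satisfies $|Y_j-u|\le L$. Then the law of $\mathcal G(Y_1,\dots,Y_n)$ is within $\delta$ of $\mathcal N(u,I/n)$ in total variation.*

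Let $\ell=\log(2dT/\lambda)$. Put $b=1$ for bounded rewards and $b^2=C\ell$ for subgaussian rewards. The parameters are

$$\varepsilon=\frac\lambda4,\qquad\zeta=\frac\lambda{16m},\qquad\delta=\frac1{2T^2},\qquad L^2=\frac{5mb^2}\lambda,\qquad n=\lceil Cb^2m^4\lambda^{-5}\ell\rceil ,$$

and they satisfy the condition of Lemma 1. Once $\Gamma$ is fixed, we use two operations.

- **Deposit($B$).** Play $B$ for $n$ stages. With $S=(\Gamma_B/(1+\varepsilon))^{1/2}$, multiply the observations by $S^{-1}$, apply $\mathcal G$ with fresh randomness, and multiply the result by $S$. Pad it with zeros to get $\bar X$. Add $(1+\varepsilon)nJ_B$ to $Q$ and $(1+\varepsilon)nJ_B\bar X$ to $Z$.
- **Withdraw($A$).** Draw $U\sim\mathcal N(J_AQ^{-1}Z,\ J_A-J_AQ^{-1}J_A)$. Subtract $J_A$ from $Q$ and $U$ from $Z$. Return $\Gamma_AU_A$. No action is played.

**Algorithm 1 (WLS-SIM).** *Input:* a Gaussian family and $\lambda\in(0,1]$. The algorithm halts as soon as $T$ stages have been played.

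1. For each pair $i\le j$ contained in some action, play such an action $2k$ times, with $k=\lceil Cb^2\zeta^{-2}\ell\rceil$. Average the $k$ products $\frac12(X^{(i)}_{2s}-X^{(i)}_{2s-1})(X^{(j)}_{2s}-X^{(j)}_{2s-1})$. Round the average to the nearest multiple of $\zeta/2$ to get $\hat\Sigma^{(ij)}$.
2. By a fixed deterministic rule, find $\Sigma'\succeq0$ within $\zeta$ of $\hat\Sigma$ on these entries, or take $\Sigma'=0$ if none is found. Set $\Gamma=(1+\lambda)(\Sigma'+\frac\lambda4I)$, $Q=0$ and $Z=0$.
3. Start a copy of $\pi_\Gamma$ and repeat the following block $\lfloor T/n\rfloor$ times.
   - (a) While $Q\not\succeq(4n/\lambda)I$, *refill* by calling Deposit($E_1$), …, Deposit($E_d$).
   - (b) Advance $\pi_\Gamma$ by $n$ stages, answering each request $A$ with Withdraw($A$).
   - (c) Pick one of these $n$ requests uniformly at random and call Deposit on it.
4. Play arbitrarily in the remaining stages, of which there are fewer than $n$.

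Since $J_A\preceq(4/\lambda)I$, step (a) ensures that $Q\succeq(4/\lambda)I\succeq J_A$ before each withdrawal. Withdrawals are therefore well defined.

**Theorem 3.** *For every action set, horizon, $\lambda\in(0,1]$ and Gaussian family, WLS-SIM satisfies (1) on bounded rewards with*

$$P_T=C\left(\frac{d^2m^3}{\lambda^2}+\frac{d\log(ed)\,m^6}{\lambda^7}\right)\log\frac{2dT}\lambda .$$

*On subgaussian rewards the same holds with the last logarithm squared. The supremum in (1) can be restricted to a finite subset of $\mathcal U_\lambda(\Sigma)$ that does not depend on $T$.*

*Apart from running $\pi_\Gamma$, the algorithm uses at most $d^2$ linear maximizations over $\mathcal A$. Its number of real operations per stage is polynomial in $d$, $1/\lambda$ and $\log T$.*

For $m=2$ and $d/\log(ed)\ge\lambda^{-5}$, Theorems 2 and 3 agree up to a universal constant. The term in $d^2$ pays only for step 1. If a matrix $\Gamma$ satisfying (3) below is supplied, this term disappears, and the conditional covariance may then vary adaptively.

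Our first application is to the minimax regret. Let

$$V_T(\Sigma)=\inf_\pi\sup_{\mu\in[0,1]^d}G_T(\pi,\mu,\Sigma)$$

be its value when the rewards are Gaussian and $\Sigma$ is known.

**Corollary 1.** *There is an algorithm, given only $\mathcal A$ and $T$, such that for all subgaussian rewards with $\Sigma\succeq\sigma^2I$,*

$$R_T\le\big(1+\sigma^{-2}T^{-1/16}\big)V_T(\Sigma)+Cd^2m^6\,T^{7/16}\log^2(2dT).$$

*For every $\mathcal A$ and every $\Sigma\succ0$ with diagonal at most 1, its worst-case regret over subgaussian rewards with covariance $\Sigma$ is $(1+o(1))V_T(\Sigma)$. No algorithm has worst-case regret below $V_T(\Sigma)$, even if it knows $\Sigma$.*

*Proof.* Take $\lambda=T^{-1/16}$, and choose $\pi_\Gamma$ with worst-case regret at most $V_T(\Gamma)+1$.

Every $\Gamma\in\mathcal U_\lambda(\Sigma)$ satisfies $\Gamma_A\preceq s^2\Sigma_A$, where $s^2=1+2\lambda/\sigma^2$. By adding independent Gaussian noise and dividing by $s$, we turn $\mathcal N(\mu,\Gamma)$ feedback into $\mathcal N(\mu/s,\Sigma)$ feedback. Hence $V_T(\Gamma)\le sV_T(\Sigma)$, and Theorem 3 gives the inequality.

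Now take an arm $i$ that lies in some actions but not all. Consider the two Gaussian problems with means $\frac12\mathbf 1\pm\frac\sigma{2\sqrt T}e_i$. The laws of the history have divergence at most $1/2$. Apply (8) below to the event that arm $i$ is pulled at least $T/2$ times. This gives $V_T(\Sigma)\ge\sigma\sqrt T/C$, so the additive term is negligible.

The last claim holds because the Gaussian rewards belong to the class. ∎

The second application matches Theorem 1.

**Corollary 2.** *There is an algorithm, given only $\mathcal A$ and $T$, such that for all bounded rewards with $\Sigma\succeq\sigma^2I$ and $0<\Delta\le1$,*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le c(\mu,\Sigma)+Cd^2m^6\sigma^{-2}\Delta^{-7/8}.$$

The proof is in Appendix B.2.

### 3.2 Comparison with other algorithms

Suppose that the variances are at most $v$ and the correlations at most $\gamma\ge0$. Then (2) gives

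$$c(\mu,\Sigma)\le\frac{2v\,(1+\gamma(m-1))(d-m)}\Delta .$$

This is exactly the lower bound of Degenne and Perchet [7], which interpolates between independent arms [4] and arbitrary arms [13]. Corollary 2 reaches it up to $o(1/\Delta)$ with no prior information, whereas the bound for OLS-UCB loses up to a factor $\log^2m$. For independent arms, that factor was removed in [20], and the exact Gaussian constant was studied in [5].

For unknown covariance, the closest results involve $\kappa=\sum_i\max_{A\ni i}\sum_{j\in A}\max(\Sigma^{(ij)},0)$. Perrault, Perchet and Valko [18] prove a bound of order $\kappa\log^2(m+1)\log T/\Delta$ for small gaps. Zhou et al. [22] prove $\tilde O(\sqrt{\kappa T})$ and leave the use of negative correlations open. Kim, Vojnović and Oh [11] reduce the number of oracle calls of covariance-adaptive algorithms.

The constant $c(\mu,\Sigma)$ is at most $2\kappa/\Delta$, and can be smaller by an arbitrary factor:

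- For disjoint actions it equals $\sum_{B\ne A^*}2B^\top\Sigma B/\Delta_B$, so negative covariances cancel positive ones.
- For the two actions $A^*=\{1,2\}$ and $\{1,3\}$ it equals $2(1-\varrho^2)\Sigma^{(33)}/\Delta$, where $\varrho$ is the correlation between arms 1 and 3. Here a positive correlation helps as well.

Theorem 3 also applies to efficient policies for independent arms, such as those of [20, 21]. The number $v_\Gamma=\max_i\max_{A\ni i}\sum_{j\in A}|\Gamma^{(ij)}|$ costs $d$ linear maximizations and satisfies $\Gamma_A\preceq v_\Gamma I$. Adding Gaussian noise to the answers then makes the arms independent with variance $v_\Gamma$.

Diffusion limits [1, 12] relate bandits with a fixed number of arms to Gaussian problems when the gaps are of order $T^{-1/2}$. In contrast, (1) holds at every horizon, for every mean and every policy, and its price does not grow with $|\mathcal A|$.

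Several ingredients have precedents. Feeding a simulated policy from stored observations is a device from learning with delays [10]. Withdrawal is Gaussian data fission [16]. Lemma 1 follows the plan of Lou, Bresler and Pananjady [17], who construct a signed kernel and sample from its positive part, extending the rejection kernels of [3]. Our kernel uses the Poisson estimator of an exponential [2], and we study it by the saddlepoint method [6].

### 3.3 Regret decomposition

Let $\Sigma_t$ be the conditional covariance of $\eta_t$. We prove Theorem 3 under the following condition.

**(B)** *The noise is conditionally centred, $\|\eta_t\|_\infty\le b$, the diagonal of $\Sigma_t$ is at most 1, and $\Sigma_t$ is entrywise within $\zeta/8$ of $\Sigma$.*

Bounded rewards satisfy (B). Appendix B.2 reduces subgaussian rewards to (B) at a cost of $m$ in expected regret.

We use two results from Tropp [19].

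- *Freedman's inequality.* Let $D_j$ be symmetric $p\times p$ martingale differences with $D_j\preceq aI$ and $\sum_j\mathbb E[D_j^2\mid\text{past}]\preceq vI$. Then $\mathbb P\{\lambda_{\max}(\sum_jD_j)\ge x\}\le p\exp(-x^2/(2v+2ax/3))$.
- *Lieb's inequality.* For a fixed symmetric $M$ and a random symmetric $D$, we have $\mathbb E\operatorname{tr}e^{M+D}\le\operatorname{tr}\exp(M+\log\mathbb Ee^D)$.

Let $\mathbb H$ be the event that some $\hat\Sigma^{(ij)}$ differs from $\Sigma^{(ij)}$ by more than $\zeta/2$. Outside $\mathbb H$, the semidefinite program of step 2 is feasible. Its feasible set contains a ball of radius $\zeta/4$ around $\Sigma+\frac\zeta4I$, so it is solved in polynomial time.

The matrix $\Sigma'_A$ is then within $2m\zeta=\lambda/8$ of both $\Sigma_A$ and $(\Sigma_t)_A$ in operator norm. Consequently $\Gamma\in\mathcal U_\lambda(\Sigma)$ and

$$\tfrac\lambda4I\preceq\Gamma_A\preceq3mI,\qquad(1+\lambda)(\Sigma_t)_A\preceq\Gamma_A\qquad\text{for all }A\text{ and }t.\tag{3}$$

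Because of the rounding, $\Gamma$ lies in a finite set that does not depend on $T$.

Fix an outcome of step 1 outside $\mathbb H$. Define the *ideal run* by giving each Deposit($B$) a fresh vector $\bar X_B\sim\mathcal N\big(\mu_B,\Gamma_B/((1+\varepsilon)n)\big)$, and by completing all blocks regardless of the horizon.

By (3) and the inequality $(1+\varepsilon)/(1+\lambda)\le1-\varepsilon$, Lemma 1 applies to every deposit, conditionally on its past. At most $T$ deposits end before the horizon. Coupling them one at a time, we make the real and ideal runs play the same first $T$ actions, except with probability $T\delta$.

**Lemma 2.** *In the ideal run, the requests and answers have the law of an interaction of $\pi_\Gamma$ with i.i.d. $\mathcal N(\mu,\Gamma)$ rewards.*

*Proof.* Let $\mathcal H$ be generated by the random seed of $\pi_\Gamma$, the answers so far, and the choices made so far in step (c). Both $Q$ and the next operation are determined by $\mathcal H$. We show by induction that $Z\sim\mathcal N(Q\mu,Q)$ given $\mathcal H$.

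The choice in step (c) is independent of $Z$. A deposit adds to $Z$ an independent $\mathcal N(M\mu,M)$ vector, where $M$ is the matrix added to $Q$. Both preserve the property.

In a withdrawal, $(U,Z)$ is jointly Gaussian given $\mathcal H$, with

$$\mathbb EU=J_A\mu,\qquad\operatorname{Cov}(U)=J_A,\qquad\operatorname{Cov}(U,Z)=J_A .$$

Thus the answer $\Gamma_AU_A$ has law $\mathcal N(\mu_A,\Gamma_A)$. Moreover $Z-U$ is independent of $U$ and has law $\mathcal N((Q-J_A)\mu,\,Q-J_A)$. The property therefore still holds once the answer is added to $\mathcal H$. ∎

Given the requests of a block, the expected regret of its step (c) equals the sum of their gaps. By Lemma 2, all steps (c) together cost at most $G_T(\pi_\Gamma,\mu,\Gamma)$.

Let $F$ be the number of refills in the ideal run. Gaps are non-negative, so stopping at the horizon only removes regret. We obtain

$$R_T\le\underbrace{2kd^2m+mT\,\mathbb P(\mathbb H)}_{\text{covariance estimation}}+\;mT^2\delta+mn+\sup_\Gamma\Big\{G_T(\pi_\Gamma,\mu,\Gamma)+\underbrace{mdn\,\mathbb E[F\mid\Gamma]}_{\text{refills}}\Big\},\tag{4}$$

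where $\Gamma$ ranges over the finite set above. The two middle terms account for the coupling and for step 4.

### 3.4 Expected regret from covariance estimation

Each product in step 1 has conditional mean within $\zeta/8$ of $\Sigma^{(ij)}$, because the cross terms are centred. Its absolute value and its conditional second moment are both at most $2b^2$.

By Freedman's inequality, the average of the products is within $\zeta/8$ of the average of their conditional means, except with probability $2\exp(-k\zeta^2/(Cb^2))$. The choice of $k$ makes this at most $1/(d^2T)$. Rounding adds an error of at most $\zeta/4$.

Hence $\mathbb P(\mathbb H)\le1/T$, and the estimation term of (4) is at most $Cb^2d^2m^3\lambda^{-2}\ell$.

### 3.5 Expected regret from refills

A block may request $n$ different actions, of which only one is played. The surplus factor $1+\varepsilon$ compensates for this at all times simultaneously.

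**Lemma 3.** *In the ideal run, $\mathbb E[F\mid\Gamma]\le Cm\lambda^{-2}\log(ed)$.*

*Proof.* Let $\bar J_j$ be the average information matrix of the requests of block $j$, and let $B_j$ be the request picked in step (c). Given everything before this pick, $J_{B_j}$ has mean $\bar J_j$. Put

$$D_p=\sum_{j\le p}\big(\bar J_j-(1+\varepsilon)J_{B_j}\big),\qquad W=\max_{p\ge0}\lambda_{\max}(D_p).$$

The matrix $Y=\frac\lambda4J_{B_j}$ lies between $0$ and $I$. So, conditionally,

$$\log\mathbb Ee^{-\varepsilon Y}\preceq\mathbb Ee^{-\varepsilon Y}-I\preceq-(1-e^{-\varepsilon})\,\mathbb EY\preceq-\frac\varepsilon{1+\varepsilon}\,\mathbb EY .$$

Let $s=\frac{\varepsilon\lambda}{4(1+\varepsilon)}\ge\lambda^2/20$. By Lieb's inequality, $\operatorname{tr}\exp(sD_p)$ is a supermartingale started at $d$. The maximal inequality gives $\mathbb P\{W\ge x\}\le de^{-sx}$, so $\mathbb EW\le20\lambda^{-2}\log(ed)$.

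By (3), $\sum_iJ_{E_i}\succeq I/(3m)$. During step (a), after $f$ refills in total, we therefore have $Q\succeq n\big(\frac f{3m}-W\big)I$. Another refill occurs only if $f<3m(W+4/\lambda)$. Thus $F\le3m(W+4/\lambda)+1$. ∎

The refill term of (4) is at most $Cb^2d\log(ed)\,m^6\lambda^{-7}\ell$, and this expression also dominates the two middle terms. Theorem 3 now follows once Lemma 1 is proved.

### 3.6 Bounding the conversion error

We prove Lemma 1. In this section $\|\cdot\|$ is the total variation norm of a signed measure, and $\varphi$ is the standard Gaussian density on $\mathbb R^m$. Set

$$\tau=\frac\varepsilon8,\qquad\rho=\frac{3L}{\sqrt n},\qquad\theta_0=\frac\tau{16m\rho},\qquad r=\frac{\tau\theta_0}2 .$$

Then $r^2=\tau^4n/(9216\,m^2L^2)$, and the condition on $n$ ensures that $r^2\ge64m\log\frac1{\tau\delta}$.

**The signed density.** Let $z$ be the average of the first $n_0=\lceil\tau n\rceil$ vectors. Put $n_1=(1-3\tau)n$ and draw $N\sim\text{Poisson}(n_1)$ independently of the data. For the analysis, set $Y_j=u$ when $j>n$. Define

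$$v_j=\frac{\sqrt n}{n_1}(Y_{n_0+j}-z),\qquad K=\prod_{j\le N}\big(1-\langle v_j,\nabla\rangle\big)\varphi .$$

We always have $|v_j|\le\rho$. Call the data *good* if $N\le(1-2\tau)n$ and $\sum_{j\le N}v_jv_j^\top\preceq(1-\tau)I$. This can be checked from $N$ and $Y_1,\dots,Y_n$.

On good data, $\mathcal G$ returns $z+y/\sqrt n$, where $y$ is an approximate sample from $K$ produced in Step 3. Otherwise it returns $z$. The aim is to show that $y$ is nearly $\mathcal N(a,I)$, where $a=\sqrt n(u-z)$.

The Laplace transform of $K$ is $M(w)=e^{w^\top w/2}\prod_{j\le N}(1+v_j^\top w)$ for $w\in\mathbb C^m$. In particular $\int K=1$. For every $\theta\in\mathbb R^m$, Fourier inversion gives

$$K(y)=(2\pi)^{-m}\int M(\theta+i\xi)\,e^{-(\theta+i\xi)^\top y}\,d\xi .\tag{5}$$

**Step 1: the mean of $K$ is Gaussian.** By Azuma's inequality on each coordinate, $|z-u|^2\le\tau$ except with probability $2m\exp(-\tau^2n/(2mL^2))\le2me^{-r^2}$. Condition on a value of the first $n_0$ vectors for which this holds. Then

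$$n_1\mathbb E[v_j\mid\text{past}]=a,\qquad n_1\mathbb E[v_jv_j^\top\mid\text{past}]\preceq\frac{1-7\tau}{1-3\tau}I\preceq(1-4\tau)I .$$

The conditional means of $v_jv_j^\top$ for $j\le(1-2\tau)n$ add up to at most $(1-2\tau)I$. The Poisson tail bound and Freedman's inequality give

$$\mathbb P\{\text{not good}\}\le e^{-\tau^2n/2}+me^{-\tau^2/(3\rho^2)}\le2me^{-r^2}.$$

Let $w=\theta+i\xi$. Each factor $1+v_j^\top w$ has conditional mean $1+a^\top w/n_1$. Its squared modulus has conditional mean at most

$$1+\frac{2\langle a,\theta\rangle+(1-4\tau)(|\theta|^2+|\xi|^2)}{n_1}.$$

Using $\mathbb E(1+x/n_1)^N=e^x$, we get

$$\mathbb EM(w)=e^{w^\top w/2+a^\top w},\qquad\big(\mathbb E|M(w)|^2\big)^{1/2}\le e^{\langle a,\theta\rangle+|\theta|^2-2\tau|\xi|^2}.$$

The second bound lets us take expectations in (5), so $\mathbb EK(y)=\varphi(y-a)$ exactly.

With $\theta=(y-a)/2$, Minkowski's inequality in (5) also gives

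$$\big(\mathbb EK(y)^2\big)^{1/2}\le(2\pi)^{-m}\Big(\frac\pi{2\tau}\Big)^{m/2}e^{-|y-a|^2/4}.$$

The right-hand side has integral $(2\tau)^{-m/2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|K\|\,\mathbb I\{\text{not good}\}\big]\le(2\tau)^{-m/2}\sqrt{2m}\,e^{-r^2/2}\le e^{-r^2/5}.\tag{6}$$

**Step 2: on good data, $K$ is positive apart from a tiny tail.** Fix good data. On $\Theta=\{|\theta|\le\theta_0\}$ define

$$\Lambda=\log M,\qquad u_j=\frac{v_j}{1+\langle v_j,\theta\rangle},\qquad H(\theta)=\nabla^2\Lambda(\theta)=I-\sum_{j\le N}u_ju_j^\top .$$

Since $|\langle v_j,\theta\rangle|\le\tau/(16m)$, the operator norm of $H(\theta)-H(0)$ is at most $\tau/(4m)$. Also $H(0)\succeq\tau I$. Therefore

$$\tfrac\tau2I\ \preceq\ H_-:=\big(1-\tfrac1{4m}\big)H(0)\ \preceq\ H(\theta)\ \preceq\ \big(1+\tfrac1{4m}\big)H(0).$$

So $\nabla\Lambda$ is injective on $\Theta$. Its image contains every $y$ with $|y-y_0|<r$, where $y_0=\nabla\Lambda(0)$. Indeed, on the boundary of $\Theta$ we have $\langle\theta,\nabla\Lambda(\theta)-y\rangle>\tau\theta_0^2/2-\theta_0r=0$. The minimum of $\Lambda(\theta)-\langle\theta,y\rangle$ is thus attained in the interior.

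Let $f(t)=(1+it)e^{-it-t^2/2}$ for real $t$. We have $|f|\le1$ and $f'(t)=-it^2e^{-it-t^2/2}$, so $|f(t)-1|\le|t|^3/3$. Put $\Phi_\theta(\xi)=\prod_jf(\langle u_j,\xi\rangle)$. Then

$$M(\theta+i\xi)=\exp\Big(\Lambda(\theta)+i\langle\nabla\Lambda(\theta),\xi\rangle-\tfrac12\xi^\top H(\theta)\xi\Big)\Phi_\theta(\xi).$$

With $\xi\sim\mathcal N(0,H(\theta)^{-1})$, formula (5) becomes

$$K(y)=\frac{e^{\Lambda(\theta)-\langle\theta,y\rangle}}{(2\pi)^{m/2}\sqrt{\det H(\theta)}}\ \mathbb E_\xi\Big[e^{i\langle\nabla\Lambda(\theta)-y,\,\xi\rangle}\Phi_\theta(\xi)\Big].\tag{7}$$

At $y=\nabla\Lambda(\theta)$, the expectation is $\beta(\theta)=\mathbb E_\xi\Phi_\theta(\xi)$, which is real because $K$ is. Since $\sum_j|u_j|^2\le m$ and $|u_j|\le2\rho$,

$$|1-\beta(\theta)|\le\tfrac13\sum_j\mathbb E_\xi|\langle u_j,\xi\rangle|^3\le4m\rho\,\tau^{-3/2}\le\tfrac18 .$$

Hence $K>0$ on $\nabla\Lambda(\Theta)$.

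For $|y-y_0|\ge r$, apply (7) with $\theta=r(y-y_0)/|y-y_0|$ and use $\Lambda(\theta)\le|\theta|^2/2+\langle\theta,y_0\rangle$. This yields

$$|K(y)|\le\tau^{-m/2}e^{r^2/2-r|y-y_0|}\le\tau^{-m/2}e^{-r^2/4}e^{-r|y-y_0|/4}.$$

As $|x|\ge\|x\|_1/\sqrt m$, we have $\int e^{-r|x|/4}dx\le(8\sqrt m/r)^m\le1$. So the mass of $|K|$ outside $\nabla\Lambda(\Theta)$ is at most $e^{-r^2/5}$.

**Step 3: sampling.** By (7), the restriction of $K$ to $\nabla\Lambda(\Theta)$ is the image under $\nabla\Lambda$ of the density $\beta g$ on $\Theta$, where

$$g(\theta)=(2\pi)^{-m/2}\sqrt{\det H(\theta)}\;e^{\Lambda(\theta)-\langle\theta,\nabla\Lambda(\theta)\rangle}.$$

Let $q$ be the density of $\mathcal N(0,H_-^{-1})$. Strong convexity and $\Lambda(0)=0$ give $\Lambda(\theta)-\langle\theta,\nabla\Lambda(\theta)\rangle\le-\frac12\theta^\top H_-\theta$. Therefore

$$g\le\Big(\frac{4m+1}{4m-1}\Big)^{m/2}q\le2q .$$

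Make at most $p=\lceil r^2\rceil$ independent trials of the following kind.

1. Draw $\theta\sim q$ and reject it if $\theta\notin\Theta$.
2. Compute the average $\hat\beta$ of $p$ independent copies of $\operatorname{Re}\Phi_\theta(\xi)\in[-1,1]$.
3. Accept with probability $\max(\hat\beta,0)\,g(\theta)/(2q(\theta))$.

Return $y=\nabla\Lambda(\theta)$ for the first accepted trial, and $y=0$ if there is none.

By Hoeffding's inequality, $0\le\mathbb E\max(\hat\beta,0)-\beta\le\mathbb P\{\hat\beta<0\}\le e^{-p/3}$. One trial thus produces a subprobability measure $\tilde K/2$ with

$$\|\tilde K-K\|\le e^{-r^2/5}+2e^{-p/3}\le3e^{-r^2/5}.$$

Since $\int K=1$, normalizing $\tilde K$ changes it by at most the same amount. A trial succeeds with probability at least $1/3$, so all trials fail with probability at most $e^{-p/3}$. On good data, the conditional law of $y$ is therefore within $8e^{-r^2/5}$ of $K$.

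**Step 4: averaging.** Average over the data and $N$, using $\mathbb EK=\varphi(\cdot-a)$ and (6). Given the first $n_0$ vectors, the law of $y$ is within $9e^{-r^2/5}+2me^{-r^2}$ of $\mathcal N(a,I)$. The law of the output is then within the same distance of $\mathcal N(u,I/n)$, which does not depend on $z$.

Adding the event $|z-u|^2>\tau$, the total error is at most $11e^{-r^2/5}\le\delta$. This proves Lemma 1, and with it Theorem 3. ∎

## 4 Conclusion

Knowing the covariance, and knowing that the rewards are Gaussian, is worth at most a small inflation of the covariance and a gap-free term that is polylogarithmic in the horizon. Any expected regret bound for the Gaussian problem therefore yields a covariance-adaptive bound with nearly the same constant. This gives minimax optimality for every action set and non-singular covariance, and the weighted least squares rate for small gaps.

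Some questions remain. The powers of $m$ and $1/\lambda$ in Theorem 3 are large, so the corollaries are informative only at long horizons or small gaps. The reduction needs the horizon. It runs in polynomial time, but the particular Gaussian policies used in Corollaries 1 and 2 are not claimed to. Finally, laws outside the scope of Theorem 1 may be easier than their covariance suggests, and exploiting such non-linear dependence would require other tools.

## A The Gaussian constant

**Proof of (2).** For $i\notin A^*$, let $k_i>0$ be the maximum appearing in (2). Write $n_i=\sum_{A\ni i}\alpha_A$ and $n_{ij}=\sum_{A\ni i,j}\alpha_A$. Choose $\alpha\ge0$, with $\alpha_{A^*}=0$, to maximize

$$\sum_{i\notin A^*}2k_i\log n_i-\sum_A\alpha_A\Delta_A .$$

The optimality conditions are $\sum_{i\in B\setminus A^*}2k_i/n_i\le\Delta_B$, with equality when $\alpha_B>0$. Multiplying by $\alpha_B$ and summing shows that the cost of $\alpha$ is $2\sum_ik_i$.

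It remains to check feasibility. Fix $B$, and let $x^{(i)}=1/n_i$ on $B\setminus A^*$ and $x^{(i)}=0$ elsewhere. If $h_{A^*}=0$, then $\langle B,h\rangle=\sum_A\alpha_A\langle x_A,h_A\rangle$. By the Cauchy–Schwarz inequality, $\langle B,h\rangle^2$ is at most $h^\top J(\alpha)h$ times

$$\sum_A\alpha_Ax_A^\top\Gamma_Ax_A=\sum_{i,j\in B\setminus A^*}\frac{\Gamma^{(ij)}n_{ij}}{n_in_j}\le\sum_{i\in B\setminus A^*}\frac{k_i\Delta_B}{n_i}\le\frac{\Delta_B^2}2 .\qquad∎$$

The next lemma follows the plan-and-verify scheme of [14, 8]. We include a proof for our feedback model.

**Lemma 4.** *There is a Gaussian family, depending on $T$, such that whenever $\Delta>0$,*

$$\limsup_{T\to\infty}\frac{G_T(\pi_\Gamma,\mu,\Gamma)}{\log T}\le c(\mu,\Gamma).$$

*For fixed $\mu$, its regret is $O(\log^2T)$ uniformly over the matrices with $\Gamma_A\preceq3mI$ for all $A$.*

*Proof.* Let $l=\log T$ and $s=l^{-1/6}$. The policy has three phases.

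1. Play each $E_i$ for $\lceil\sqrt l\rceil$ stages. Compute the empirical means $\hat\mu$, their best action $\hat A$ and their gaps $\hat\Delta_B$.
2. Choose $\alpha\in[1/l,l]^{\mathcal A}$ to minimize $\sum_A\alpha_A\hat\Delta_A$ subject to $2(B-\hat A)^\top J(\alpha)^{-1}(B-\hat A)\le\hat\Delta_B^2$ for all $B$. Play each $A$ for $\lceil(1+s)^2\alpha_Al\rceil$ stages. Let $\tilde\mu$ be the weighted least squares estimate from this phase.
3. If $\langle\hat A-B,\tilde\mu\rangle\ge\hat\Delta_B/(1+s)$ for all $B$, commit to $\hat A$. If the test fails or the program is infeasible, run UCB afresh with the actions as arms, which costs $O(l)$.

Given phase 1, $\langle\hat A-B,\tilde\mu-\mu\rangle$ is a centred Gaussian with variance at most $\hat\Delta_B^2/(2(1+s)^2l)$. Taking $B=A^*$ shows that a wrong commitment has probability at most $1/T$. The first two phases last $O(l^2)$ stages. This proves the uniform bound.

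Now fix $\Gamma$. The event $\|\hat\mu-\mu\|_\infty\le l^{-1/5}$ fails with probability $e^{-\Omega(l^{1/10})}$, so its complement contributes $o(l)$. On this event and for large $T$, we have $\hat A=A^*$ and $\hat\Delta_B/(1+s)\le(1-s/2)\Delta_B$. The test then fails with probability $e^{-\Omega(s^2l)}$.

It remains to bound the cost of phase 2. Let $\alpha^0$ be feasible for $c(\mu,\Gamma)$, and add $\epsilon>0$ to all its weights to get $\alpha^1$. For $B\ne A^*$, the matrix

$$\Delta_B^2J(\alpha^1)-2(B-A^*)(B-A^*)^\top$$

is positive definite on $\ker J_{A^*}$. A large enough increase of the weight of $A^*$, which is free, makes it positive definite on $\mathbb R^d$.

The resulting weights satisfy the constraints of phase 2 strictly for the true gaps. They are therefore feasible for the estimated gaps when $T$ is large. Phase 2 thus costs at most $(1+o(1))\,l\sum_A\alpha^1_A\Delta_A$. Let $\epsilon\to0$ and take the infimum over $\alpha^0$. ∎

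## B Missing proofs

### B.1 Lower bounds

Let $N_A$ be the number of plays of $A$. For two i.i.d. reward laws $\nu,\nu'$ and an event $\mathcal E$, the Bretagnolle–Huber inequality and the chain rule [15, Chapters 14–15] give

$$\mathbb P_\nu(\mathcal E^c)+\mathbb P_{\nu'}(\mathcal E)\ge\tfrac12\exp\Big(-\sum_A\mathbb E_\nu[N_A]\,\mathrm{KL}(\nu_A,\nu'_A)\Big).\tag{8}$$

**Proof of Theorem 1.** Let $\nu$ be the reward law, and define $J_A$ with $\Gamma=\Sigma$. We may assume that the lower limit $c_0$ is finite. Along a subsequence, $\mathbb EN_A/\log T\to\alpha_A$ for $A\ne A^*$, with $\sum_A\alpha_A\Delta_A=c_0$. Put $\alpha_{A^*}=0$, $s=\Delta^{1/3}/2$ and $h_0=s\sigma^2/\sqrt d$.

Call $h$ *confusing* if $h_{A^*}=0$ and $\langle B,h\rangle>\Delta_B$ for some $B$. For a confusing $h$ with $|h|\le h_0$, define $\nu'$ by

$$\frac{d\nu'}{d\nu}(x)=1+h^\top\Sigma^{-1}(x-\mu)\in[1-s,1+s].$$

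Its mean is $\mu+h$, so $A^*$ is suboptimal under $\nu'$.

By the affine hypothesis, $d\nu'_A/d\nu_A=1+h_A^\top(\Sigma_A)^{-1}(x_A-\mu_A)$. In particular $\nu'_{A^*}=\nu_{A^*}$. Since $-\log(1+x)\le-x+x^2/(2(1-s))$ for $|x|\le s$,

$$\mathrm{KL}(\nu_A,\nu'_A)\le\frac{h^\top J_Ah}{2(1-s)}.$$

For $\mathcal E=\{N_{A^*}\ge T/2\}$, consistency makes the left side of (8) at most $T^{-1+o(1)}$. Hence $h^\top J(\alpha)h\ge2(1-s)$.

Form $\alpha'$ by adding weight $2m/h_0^2$ on each $E_i$ to $\alpha/(1-s)$. Since $\sum_iJ_{E_i}\succeq I/m$, we have $h^\top J(\alpha')h\ge2$ for every confusing $h$, whatever its norm. By homogeneity $\alpha'$ is feasible, so

$$c(\mu,\Sigma)\le\frac{c_0}{1-s}+\frac{2d^2m^2}{s^2\sigma^4}.$$

Rearrange, and use the bound $c(\mu,\Sigma)\le2dm/\Delta$ from (2). ∎

**Proof of Theorem 2.** The actions are $\{1,2\}$, $\{3,4\}$ and the $p=\binom{d-4}2$ pairs in $\{5,\dots,d\}$, which we call *outer*. The policy $\pi_\Gamma$ always plays $\{3,4\}$ if $\Gamma^{(ij)}>\lambda$ for some outer pair, and always plays $\{1,2\}$ otherwise.

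Let $T\ge16$. Under $\nu$, the arms are independent Bernoulli variables. Arm 1 has mean $3/4+T^{-1/2}$, arms 2 to 4 have mean $3/4$, and the others have mean $1/2$. For an outer pair $e$, the law $\nu^e$ differs in two ways: arm 1 has mean $3/4-T^{-1/2}$, and the two arms of $e$ have covariance $3\lambda$.

If $\Gamma\in\mathcal U_\lambda(\Sigma)$, then $0\preceq\Gamma_A-\Sigma_A\preceq2\lambda I$, so the off-diagonal entries of $\Gamma_A$ and $\Sigma_A$ differ by at most $\lambda$. The supremum in (1) is therefore zero under each of these laws, and the regret is at most $P_T$.

Outer pairs have gap at least $1/2$ under $\nu$, so some $e$ has $\mathbb E_\nu N_e\le2P_T/p$. Bounding each divergence by the $\chi^2$ divergence gives at most $22/T$ on $\{1,2\}$ and $288\lambda^2$ on $e$. The divergence vanishes on the other actions.

With $\mathcal E=\{N_{\{1,2\}}\ge T/2\}$, inequality (8) yields

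$$2P_T\ge\frac{\sqrt T}4\exp\big(-22-576\lambda^2P_T/p\big).$$

So either $P_T\ge T^{1/4}$, or $576\lambda^2P_T/p\ge\frac14\log T-25$. ∎

### B.2 Upper bounds

**Reduction of subgaussian rewards to (B).** Work conditionally on $\mathcal F_{t-1}$. Let $\eta'$ be $\eta_t$ with each coordinate clipped to $[-b,b]$. The subgaussian tail bound gives $\mathbb E(\eta_t^{(i)}-\eta'^{(i)})^2\le\omega^2$, where $\omega=2e^{-b^2/4}$. In particular $\|\mathbb E\eta'\|_\infty\le\omega$.

Let $\eta''$ equal $\eta'$ with probability $1/(1+\omega)$ and $-\mathbb E\eta'/\omega$ otherwise. Then $\eta''$ is centred, is bounded by $b$, and has variances at most 1. Its covariance is entrywise within $4\omega$ of $\Sigma$, and $\mathbb P\{\eta''\ne\eta_t\}\le2d\omega$.

The choice $b^2=C\ell$ makes $\omega\le\zeta/(32dT^2)$. The modified noise then satisfies (B), and the runs on the two noises agree for $T$ stages except with probability $1/T$. ∎

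**Proof of Corollary 2.** Play each $E_i$ for $\lceil\sqrt{\log T}\rceil$ stages, and let $\hat\Delta$ be the smallest empirical gap. Let $\lambda$ be the largest power of 2 not exceeding

$$\min\big\{1,\ \max(\hat\Delta^{1/8},\,1/\log T)\big\}.$$

Then run WLS-SIM with this $\lambda$ and the family of Lemma 4.

By Azuma's inequality, $\hat\Delta\in[\Delta/2,2\Delta]$ except with probability $e^{-\Omega(\sqrt{\log T})}$. For every possible $\lambda$, Theorem 3 and the uniform bound of Lemma 4 give a conditional regret of $O(\log^8T)$. The exceptional event thus contributes $o(1)$.

Otherwise, for large $T$, the parameter $\lambda$ is within a universal factor of $\Delta^{1/8}$. The pair $(\lambda,\Gamma)$ then ranges over a finite set that does not depend on $T$, so the first bound of Lemma 4 applies to the supremum in (1).

For $\Gamma\in\mathcal U_\lambda(\Sigma)$ we have $\Gamma_A\preceq(1+2\lambda/\sigma^2)\Sigma_A$. With (2), this gives

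$$c(\mu,\Gamma)\le\Big(1+\frac{2\lambda}{\sigma^2}\Big)c(\mu,\Sigma)\le c(\mu,\Sigma)+\frac{4\lambda dm}{\sigma^2\Delta}.$$

Finally, $\limsup P_T/\log T\le Cd^2m^6\lambda^{-7}$. Both error terms are at most $Cd^2m^6\sigma^{-2}\Delta^{-7/8}$. ∎
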